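# Learning the Parameters of Sum-Product Networks by CCCP Can Take Non-Elementary Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove non-elementary lower bounds for the concave-convex procedure (CCCP), equivalently Expectation Maximization (EM), on sum-product networks (SPNs). We construct depth-three SPNs and data sets of size polynomial in $n$ on which CCCP converges to a perfect fit, but first stays at least one nat per example below it for a number of iterations that is a tower of $n$ exponentials. This happens from every initialization in which sibling weights are within a factor of two. We then show, without any complexity assumption, that no algorithm running in elementary time can approximate the log-likelihood to which CCCP converges. Finally, it is undecidable whether random restarts from the same initial region reach the optimum with positive probability. The proofs show that components whose weights are vanishing can carry out exact integer arithmetic, and that the result can bring one of them back into the model.

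## 1 Introduction

Sum-product networks are deep probabilistic models with linear-time exact inference [1]. Zhao, Poupart and Gordon [2] formulated maximum likelihood estimation of their weights as a signomial program. They showed that CCCP has a closed-form update for this program, which coincides with EM [3]. In their experiments CCCP often needed only a few iterations. They described its behavior as typically superlinear and noted that the convergence rate of CCCP in general was open. This leaves two questions. How long can CCCP take to approach its final likelihood? When it is slow, can another algorithm find out where it is going?

Known guarantees do not answer these questions. The classical results are asymptotic [4, 5]. The $O(1/k)$ rates for EM [6] and CCCP [7] bound a measure of stationarity, which is also small on a plateau that the algorithm will later leave. The closest lower bounds concern related methods. The $k$-means method can take exponentially many iterations [8], and computing its outcome is PSPACE-complete [9]. Gradient EM for Gaussian mixtures can take exponential time [10, 11]. Chains of successively longer plateaus give exponential bounds for gradient descent [12] and doubly exponential bounds for softmax policy gradient [13]. Replicator dynamics in general games can simulate Turing machines [14], but those dynamics need not increase any objective.

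In this paper we show that neither question has an elementary answer. The number of iterations can be a tower of exponentials whose height is a power of the network size. Predicting the final likelihood is impossible in $h$-fold exponential time for every fixed $h$. In contrast, a grid search approximates the *global* maximum in exponential time. Predicting CCCP is therefore provably harder than solving the problem for which it is a heuristic. To our knowledge, these are the first non-elementary lower bounds for EM.

The construction uses components whose mixture weights vanish at very different rates. A smaller component can read the parameters of a larger one while barely affecting them, so their log-odds follow a piecewise linear recurrence without feedback. Because time is discrete, such a recurrence can compute integer division and exponentiation. By a theorem of Mazzanti [15], these operations can replace loops in any elementary computation.

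Chaining plateaus is an idea from [8, 12, 13], and replacing sums of products by maxima of sums is the usual tropical approximation [16]. What is new is their realization inside EM, the arithmetic, and the mechanism that returns the answer to the likelihood.

## 2 Background

### 2.1 Sum-Product Networks and CCCP

We need only the following complete and decomposable SPNs of depth three. Each Boolean variable $X_v$ has at most one sum node $p_v\mathbb I_{X_v=1}+(1-p_v)\mathbb I_{X_v=0}$, which we call *leaf* $v$. A *component* $j$ is a product of the leaves in a set $V_j$ and of one indicator for every other variable. Its value at $\mathbf x$ is $\mu_j(\mathbf x)$. The root is a sum of the components with weights $\pi_j$. Thus the network is a mixture of product distributions with shared leaves.

On a data set of $M$ examples, the CCCP update [2, Eq. 7] is

$$
q_j(\mathbf x)=\frac{\pi_j\mu_j(\mathbf x)}{\sum_i\pi_i\mu_i(\mathbf x)},\qquad
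\pi_j'=\frac1M\sum_{\mathbf x}q_j(\mathbf x),\qquad
p_v'=\frac{\sum_{j:v\in V_j}\sum_{\mathbf x}q_j(\mathbf x)x_v}{\sum_{j:v\in V_j}\sum_{\mathbf x}q_j(\mathbf x)}. \tag{1}
$$

We study this update in exact arithmetic and without smoothing. We call $q_j(\mathbf x)$ a *responsibility*.

Let $\operatorname{gap}(k)$ be the KL divergence from the empirical distribution to the $k$-th iterate. It is the average log-likelihood lost relative to a perfect fit, and it is nonincreasing in $k$. A locally normalized initialization is *balanced* if any two weights of the same sum node are within a factor of two. Balanced initializations form a convex polytope with the uniform weights in its interior.

### 2.2 Arithmetic Programs

Write $a_+=\max(a,0)$, $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$. An *arithmetic program* of length $n$ starts from the constant 1 and performs $n$ instructions, without loops or branches. Each instruction applies one of

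$$x+y,\qquad (x-y)_+,\qquad xy,\qquad \lfloor x/y\rfloor,\qquad 2^x$$

to earlier values, with $\lfloor x/0\rfloor=0$. The last value is the output.

A function is *elementary* if it is computable in $h$-fold exponential time for some fixed $h$. We use one external result.

**Fact (Mazzanti [15]).** *Every elementary function $\mathbb N^r\to\mathbb N$ is computed by a fixed arithmetic program with $r$ inputs.*

In particular, this holds for the function $H(\langle\mathsf M\rangle,t)$ that equals 1 if the Turing machine $\mathsf M$ halts within $t$ steps, and 0 otherwise.

## 3 Lower Bounds for CCCP

In this section we state the results and give the construction. The proofs of the lemmas and of Thm. 4 are in the appendices.

**Theorem 1.** *From an arithmetic program of length $n$ one can construct, in polynomial time, an SPN as in Sec. 2.1 and a data set such that, from every balanced initialization:*

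1. *$\operatorname{gap}(k)\ge1$ for all $k\le\operatorname{tow}(n)$;*
2. *if the output is zero, then $\operatorname{gap}(k)\ge1$ for all $k$;*
3. *if the output is positive, then $\operatorname{gap}(k)\to0$.*

**Corollary 2.** *There are instances of size polynomial in $n$ on which CCCP converges to the maximum likelihood from every balanced initialization, but needs more than $\operatorname{tow}(n)$ iterations to come within one nat per example of it.*

**Corollary 3.** *No algorithm running in elementary time approximates, to within $1/3$, the limiting average log-likelihood of CCCP started from the uniform weights.*

Corollary 2 follows by taking any program with positive output. For Corollary 3, the value $H(\langle\mathsf M\rangle,\operatorname{tow}(n))$ has a program whose length is linear in $n$ and in the bit length of $\langle\mathsf M\rangle$. An elementary approximation algorithm would therefore decide in elementary time whether $\mathsf M$ halts within $\operatorname{tow}(n)$ steps. This contradicts the time hierarchy theorem [17].

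**Theorem 4.** *Given an SPN and a data set, it is undecidable whether CCCP from a uniformly random balanced initialization converges to the maximum likelihood with positive probability. This holds even when the SPN can fit the data exactly.*

**Remark.** Our networks are also acyclic probabilistic context-free grammars, and (1) is their inside-outside update. The results therefore apply to that algorithm too.

The construction depends on an integer $\ell\ge n$, with $\ell=O(n)$, that exceeds a sufficiently large constant. It has $m=O(\ell)$ registers, defined below, of which $N=6\ell+1$ form a timer. The number $m$ does not depend on the following parameters:

$$
\sigma=m^2,\quad d_i=(2N-i)\sigma^3\ \ (1\le i\le N),\quad d_0=200N\sigma^3,\quad D=d_0^3,\quad g=(D-1)^2 .
$$

There will be $M\le5g$ examples. All constants in $O(\cdot)$ are absolute.

### 3.1 CCCP as a Piecewise Linear Recurrence

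Let $y_v=\log(p_v/(1-p_v))$, and let $Y_B=\sum_{v\in B}y_v$ for a set $B$ of leaves.

A *gadget* is a component together with a few examples. It has a private tag variable, equal to 1 on its examples and to 0 on all others. Variables that we do not mention are 0. The component carries the matching indicators, so it vanishes on the examples of other gadgets.

An example is *covered* if it occurs once and the network also contains the point mass at it as a component. For a covered example $\mathbf x$, let $q_{\mathbf x}(k)$ and $\mu_{\mathbf x}(k)$ be the responsibility and the value of its gadget's component at iteration $k$. Let $Q(k)$ be the total responsibility of that component, with $Q(-1)=1$.

**Definition 1 (Clock).** A *clock of degree $d$* is a gadget whose component uses a block $B$ of $d$ new leaves. It has a covered example with $\mathbf x_B=\mathbf 1$ and an uncovered example with $\mathbf x_B=\mathbf 0$.

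We include $m+8$ *master clocks* of degree $D$, and one *ordinary clock* of each degree $\sigma,d_N,\dots,d_1,d_0,d_0+1$. A gadget has *level $j$* if its examples are covered, its component uses the first $D-1$ leaves of master clocks $1,\dots,j+7$, and these variables equal 1 in all its examples.

**Definition 2 (Register).** *Register $j$*, for $1\le j\le m$, is a gadget of level $j$. Its component also uses a block $B$ of new leaves and a set $R$ of leaves of ordinary clocks and earlier registers, with $|B|+|R|=O(d_0)$. It is specified by nonempty sets $A_1,A_0\subseteq\{0,1\}^R$ of size $O(1)$. Its examples have $(\mathbf x_B,\mathbf x_R)=(\mathbf 1,\alpha)$ for $\alpha\in A_1$ and $(\mathbf 0,\beta)$ for $\beta\in A_0$. Its *degree* is $|B|$ and its *input* is

$$\varphi(\mathbf y)=\max_{\alpha\in A_1}\alpha\cdot\mathbf y_R-\max_{\beta\in A_0}\beta\cdot\mathbf y_R. \tag{2}$$

Every other component that uses a leaf of a clock or register will have level $m+1$.

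**Lemma 5.** *For every balanced initialization, each clock has an amplitude $c\in[1/3,2]$, continuous in the initialization. If the clock has degree $d$ and block $B$, then for $v\in B$ and $k\ge0$,*

$$y_v(k)=-cd^k+O(1),\quad \log p_v(k)=-cd^k+O(1),\quad \sum_{v\in B}\log p_v(k)=-cd^{k+1}+O(1). \tag{3}$$

*For $k\ge1$ also $Y_B(k)=-cd^{k+1}+O(1)$. Each leaf $v$ of a register with block $B$ and input $\varphi$ satisfies*

$$y_v(k+1)=Y_B(k)+\varphi(\mathbf y(k))+O(1). \tag{4}$$

*Every covered example satisfies $q_{\mathbf x}(k)\to0$ and*

$$q_{\mathbf x}(k)=e^{O(1)}\,Q(k-1)\,\mu_{\mathbf x}(k). \tag{5}$$

So the log-odds in a block agree up to $O(1)$, and a register of degree $d$ approximately follows $y\mapsto dy+\varphi$.

### 3.2 A Tower of Delays

Let $K_i=-Y_B$ for the clock of degree $d_i$, and let $c_i$ be its amplitude. Let $\kappa'=-y_v$ for one leaf of the clock of degree $d_0+1$. For $1\le i\le N$, register $i$ has degree $d_i$, block sum $S_i$, and input

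$$(K_0-\kappa')_++(S_{i-1})_+-K_i,\qquad S_0=0. \tag{6}$$

This input has the form (2). While register $i-1$ is positive, it charges register $i$ at an exponential rate relative to the clock $K_i$. That clock then drains the charge at a linear rate.

**Lemma 6.** *Let $\theta(k)=S_N(k)/(c_Nd_N^{k+1})$. There is a finite $T_*\ge\operatorname{tow}(3\ell)$ such that $\theta(k)\ge5$ for $2\le k\le T_*$, and $\theta(k)-\theta(k+1)\in[0.99,1.01]$ for $k\ge T_*$.*

We turn this descent into an impulse. Let $u$ be the log-odds of a leaf of register $N$, and let $\kappa$ be minus the log-odds of a leaf of the clock of degree $d_N$. For $b\in\{0,1\}$, Lemma 5 gives

$$
\psi_b=\big(2\kappa-3|2u-b\kappa|\big)_+=6c_Nd_N^k\Big(\tfrac13-\big|\theta(k)-\tfrac b2\big|\Big)_++O(1).
$$

By Lemma 6, the main term is nonzero for at most one $k\ge2$. Hence there are $k_b>T_*$ and $U_b\ge0$ with

$$\psi_b(k)=U_b\,\mathbb I_{k=k_b}+O(d_N)\qquad\text{for all }k\ge0. \tag{7}$$

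At some time $\theta$ lies in $[-0.255,0.755]$. Therefore

$$U_b\ge d_N^{k_b}/10\quad\text{for at least one } b. \tag{8}$$

### 3.3 Arithmetic without Feedback

A *template* is an expression built from variables by $+$, $-$, $\max$ and $\min$. A *cascade* is an exact recurrence

$$z_i(k+1)=a_iz_i(k)+\varphi_i\big(e,z_1(k),\dots,z_{i-1}(k)\big),\qquad z_i(0)=0,$$

where $a_i\in\{1,2,4\}$, each $\varphi_i$ is a template, and the *unit* $e$ equals 1.

**Lemma 7.** *There is a finite list of templates with the following property. For a suitable $\ell=O(n)$, every arithmetic program of length $n$ can be compiled in polynomial time into a cascade of $O(\ell)$ variables using only these templates. One of its variables, $o(k)$, is nonnegative and nondecreasing, and equals the program's output for $k\ge\operatorname{tow}(3\ell)$.*

We add two copies of this cascade to the network. In copy $b$, the unit $e$ is a register of degree one with input $\psi_b$, and $z_i$ is a register of degree $a_i$.

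Every template is a difference of two maxima of linear forms with nonnegative integer coefficients. To obtain the coefficients 0 and 1 required in (2), we keep a constant number of replicas of each cascade register. A coefficient $a$ is realized by reading one leaf from each of $a$ replicas. For $u$ and $\kappa$ we read distinct leaves of the same block.

### 3.4 From the Weights to the Likelihood

So far the answer is stored only in components of vanishing weight. Choose one *output leaf* from a register representing $o$ in each cascade, and put

$$\Theta(k)=\sum_{\text{output leaves }v}\log\big(1+e^{y_v(k)}\big).$$

Add $g$ new leaves, called *gates*. Each gate has two gadgets of level $m+1$, with one example each. Both components use the gate and the output leaves, and the output variables are 0 in both examples.

- In the first example the gate is 0.
- In the second example the gate is 1. This component also uses the last leaf of every master clock and all leaves of the clock of degree $\sigma$. These variables equal 1.

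Finally, add a *decoy* gadget whose component uses eight new leaves. It has two uncovered examples, each repeated $g$ times. The eight variables are all 1 in $\mathbf x^+$ and all 0 in $\mathbf x^-$. Every gate variable is 1 in both. The decoy cannot fit both examples well.

The last component is the *challenger*. It uses all the gates and has indicators matching $\mathbf x^+$ elsewhere. In total there are $M=4g+O(m)\le5g$ examples. The network fits them exactly when the gates are 1, the clock and decoy leaves are 0, and the root weights are chosen accordingly.

**Lemma 8.** *For every balanced initialization:*

1. *if $\Theta(t)\le D\sigma^t$ for all $t\le k$, then $\operatorname{gap}(k+1)\ge1$;*
2. *if $\Theta(k)\ge7g\sigma^k$ for some $k$, then the gap tends to zero.*

**Remark.** The choice $g=(D-1)^2$ makes the challenger decay at exactly the same leading rate as the components that hold the gates. A signal far below that rate can then close the margin between them. After this, the challenger controls the gates and opens them.

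### 3.5 Proof of Theorem 1

All parameters are polynomial in $n$, so the construction takes polynomial time.

Templates are positively homogeneous. If cascade $b$ were exact and its unit received only the impulse $U_b\mathbb I_{k=k_b}$, its output would be $U_b\,o(k-k_b-1)$, where $o$ is zero at negative times.

Let $E(k)$ be the largest deviation of the log-odds of any cascade leaf from this exact trajectory. Then $E(0)=O(1)$. The degrees and the Lipschitz constants of the templates are bounded. So (4) and (7) give $E(k+1)\le LE(k)+O(d_N)$ for an absolute constant $L\ge2$. Thus $E(k)=O(d_NL^k)$, and

$$\Big|\Theta(k)-\sum_bU_b\,o(k-k_b-1)\Big|\le D\sigma^k. \tag{9}$$

The sum vanishes for $k\le T_*$, and it vanishes for all $k$ if the output is zero. Lemma 8(1) and the monotonicity of the gap give statements 1 and 2.

If the output is positive, take $b$ as in (8) and put $T=k_b$. Since $T>\operatorname{tow}(3\ell)$, we have $o(T-1)\ge1$. Since $d_N\ge\sigma^3$ and $g$ is polynomial in $\ell$,

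$$\Theta(2T)\ge\sigma^{3T}/10-D\sigma^{2T}\ge7g\sigma^{2T}.$$

Lemma 8(2) gives statement 3. ∎

## 4 Conclusion

The time that CCCP needs to approach its final likelihood on an SPN has no elementary bound, and no elementary algorithm can predict that likelihood. Whether balanced random restarts can succeed is undecidable. These are worst-case statements about the exact, unsmoothed update. The construction uses shared leaves and extremely small weights, so it leaves open the cases of tree-structured SPNs and of updates with a fixed amount of smoothing.

## A Proof of Lemma 5

For a clock, let $q(k)$ be its responsibility for its covered example. We prove the following by induction on $k$.

- (i) Every clock has $q(k)\le1/2$.
- (ii) The total responsibility of all gadgets of levels $1,\dots,m+1$ is at most $q(k)$, for every clock.
- (iii) The total responsibility of all gadgets of level greater than $j$ is at most $q_{\mathbf x}(k)$, for every example $\mathbf x$ of register $j$.

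Assume these statements at all times before $k$.

**Responsibilities.** For a covered example $\mathbf x$, consider the ratio of the weight of its gadget's component to the weight of its point mass. At time 0 this ratio lies in $[1/2,2]$. At time $t\ge1$ it equals $Q(t-1)/(1-q_{\mathbf x}(t-1))$. By (i) and (ii), $q_{\mathbf x}(t-1)\le1/2$ and $Q(t-1)\le3/2$. This proves (5) up to time $k$.

**Clocks.** Let $t<k$. A clock leaf receives count 1 for the value 0 and count $q(t)$ for the value 1 from its own component. By (ii), it receives at most $q(t)$ from all others. Thus $y_v(t+1)$ and $\log p_v(t+1)$ both equal $\log q(t)+O(1)$.

Put $C(t)=-\log q(t)$. By (5),

$$C(t)=-\sum_{v\in B}\log p_v(t)+O(1),\qquad C(t+1)=d\,C(t)+O(d). \tag{10}$$

Initially $p_v\in[1/3,2/3]$, so $C(0)/d$ lies within $O(1/d)$ of $[\log\frac32,\log3]$. The quotient $C(t)/d^{t+1}$ changes by $O(d^{-t-1})$ in step $t$. As $d$ is large, it stays in $[0.4,1.1]$ up to time $k$.

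This proves (i) at time $k$. It also shows that every clock has $q(k)\ge\exp(-2D^{k+1})$, and that every master leaf has $p_v(k)\le\exp(-D^k/3)$.

**Registers.** On the examples of one register, $\mu_{\mathbf x}$ is a common factor times $\exp\big(\sum_{v\in B\cup R}x_vy_v\big)$. By (iii), other components at most double each of the two counts of a leaf in $B$. A sum of $O(1)$ positive terms is within a constant factor of its largest term. So (1) and (5) give (4) at all times before $k$.

It follows that the log-odds of registers and ordinary clocks at time $k$ are $O((C'd_0)^k)$ for a constant $C'$. Hence the leaves in $B\cup R$ contribute a factor of at least $\exp(-d_0^{2k+2})$ to $\mu_{\mathbf x}(k)$.

**Closing the induction.** Every example $\mathbf x'$ of level at least 1 involves eight master clocks. By (5),

$$q_{\mathbf x'}(k)\le O(1)\,e^{-8(D-1)D^k/3}\le e^{-2D^{k+1}}/M .$$

This gives (ii). Now let $\mathbf x$ belong to register $j$ and let $\mathbf x'$ have a greater level. Then $\mu_{\mathbf x'}$ contains all the master factors of $\mu_{\mathbf x}$ and at least $D-1$ more. Its component also has no larger $Q(k-1)$. Therefore

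$$\frac{q_{\mathbf x'}(k)}{q_{\mathbf x}(k)}\le O(1)\exp\big(-(D-1)D^k/3+d_0^{2k+2}\big)\le\frac1M,$$

because $D=d_0^3$ and $M\le5D^2$. This gives (iii).

Finally, let $c=\lim_kC(k)/d^{k+1}$. The convergence is uniform over balanced initializations, so $c$ is continuous. Moreover $C(k)=cd^{k+1}+O(1)$, which gives (3). For $k\ge1$ we have $\sum_{v\in B}\log(1-p_v(k))=O(de^{-d/3})$, which gives the formula for $Y_B$. All responsibilities $q_{\mathbf x}$ tend to zero by (ii). ∎

## B Proof of Lemma 6

We use only that $\kappa'(k)=\varepsilon(d_0+1)^k+O(1)$ with $0<\varepsilon\le2$. Put

$$\tau_i(k)=\frac{S_i(k)}{d_i^{k+1}},\qquad \xi(k)=c_0-\frac{\varepsilon}{d_0}\Big(1+\frac1{d_0}\Big)^k .$$

Summing (4) over the block gives, for $k\ge1$,

$$
\tau_i(k+1)=\tau_i(k)+\Big(\frac{d_0}{d_i}\Big)^{k+1}\xi(k)_++\Big(\frac{d_{i-1}}{d_i}\Big)^{k+1}\tau_{i-1}(k)_+-c_i+O(d_i^{-k-1}). \tag{11}
$$

Also $\tau_i(1)\ge-2\log2-O(1/d_i)$. Hence, for $k\ge2$, the quantity $\tau_i(k)+2k$ is at least each of the two nonnegative input terms of (11) at any time in $[1,k-1]$.

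Let $T_0$ be the first $k$ with $(\varepsilon/d_0)(1+1/d_0)^k\ge3$. Then $T_0>d_0\ge200N^2$, and $\xi(k)<0$ for $k\ge T_0$. For $k\le T_0/2$ we have $\xi(k)\ge c_0-\sqrt{6\varepsilon/d_0}\ge1/4$.

For $i\ge1$, let $T_i$ be the first $k\ge2$ with $\tau_i(k)\le0$. We show by induction on $i$ that:

- (a) $\tau_i(k)\ge10$ for $2\le k\le T_{i-1}$;
- (b) $\tau_i(k+1)-\tau_i(k)=-c_i+O(d_i^{-k-1})\in[-3,-1/4]$ for $k\ge T_{i-1}$;
- (c) $T_{i-1}+2^{\sqrt{T_{i-1}}}\le T_i<\infty$.

Both input terms vanish from time $T_{i-1}$ on, which proves (b).

For $2\le k\le T_0$, use the first input term at time $\lfloor k/2\rfloor$. Since $d_0/d_i\ge100$, it gives $\tau_i(k)\ge10^k/4-2k$.

For $T_0<k\le T_{i-1}$, statements (a) and (b) for $i-1$ give $\tau_{i-1}(k-5)\ge1$. Since $d_{i-1}/d_i\ge1+1/(2N)$, the second input term gives

$$\tau_i(k)\ge2^{(k-4)/(2N)}-2k\ge2^{6\sqrt k}-2k .$$

These two bounds prove (a) and show that $\tau_i(T_{i-1})\ge3\cdot2^{\sqrt{T_{i-1}}}$. Together with (b), this proves (c).

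By (c), $T_{i+1}\ge T_i^2$, and hence $T_{i+2}\ge2^{T_i}$. Thus $T_*=T_{N-1}\ge\operatorname{tow}(3\ell)$. Statements (a) and (b) for $i=N$ complete the proof. ∎

**Remark.** If $\varepsilon=0$, the same estimate with $T_0=\infty$ gives $\theta(k)\ge5$ for all $k\ge2$.

## C Proof of Lemma 7

We first rewrite the program using the operations

$$(x\pm y)_+,\qquad x^2,\qquad F(x)=\tfrac23(4^x-1)-x,\qquad J(x,y)=\#\{s\ge1:2W(s)+y\le x\},$$

where $W(s)=\sum_{t=0}^{s-1}\min(t,y)$ and $J$ is used only for $y\ge1$.

For $s\ge y$ we have $2W(s)+y=y^2+2y(s-y)$. Hence

$$\lfloor x/y\rfloor=J(2x+y^2,y)-y .$$

Products follow from squares and division by two. The convention for a zero divisor is realized by $\lfloor x/\max(y,1)\rfloor\cdot\min(y,1)$. Finally, $F$ gives $4^x$, and $2^x=4^{\lfloor x/2\rfloor}(1+x-2\lfloor x/2\rfloor)$. After padding, the new program has length $\ell=O(n)$.

Say that a variable *accumulates* $\varphi$ if it follows $z\mapsto z+\varphi$. Instruction $i$, with arguments $x,y$, has a counter $s=s_i$ and a result variable. For a unary instruction put $y=x$. The result variable accumulates the following input.

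| Result | Input | Auxiliary variables |
|---|---|---|
| $(x\pm y)_+$ | $\min(s,\,e,\,x\pm y+e-s)_+$ | none |
| $x^2$ | $\min(s,\,2x-s)_+$ | none |
| $J(x,y)$ | $\min(s,\,e,\,x+e-2W-y)_+$ | $W\mapsto W+\min(s,y)$ |
| $F(x)$ | $(A-B)_+$ | $A\mapsto2A+\min(e,s)$, $\ B\mapsto4B+3\min(e,s-x)_+$ |

The counter $s_1$ accumulates $e$, and $s_{i+1}$ accumulates $\min(e,\,s_i-2x-2y-2e)_+$. All result variables are nonnegative, integer and nondecreasing.

We claim that $s_i(k)=(k-t_i)_+$, where $t_1=0$, and that all earlier results have their final values from time $t_i$ on. Assume this for $i$. While $s=0$, all inputs of instruction $i$ vanish. Afterwards $x$ and $y$ are constant, and the first three rows sum to the stated results.

In the last row, $A=2^{(s-1)_+}-1$ and $B=4^{(s-1-x)_+}-1$. So the total is

$$\sum_{t=0}^{2x-1}\big(2^t-4^{(t-x)_+}\big)=(4^x-1)-x-\frac{4^x-1}{3}=F(x).$$

In every row the input of the result variable vanishes for $s>2x+2y+2$. The next counter starts at $t_{i+1}=t_i+2x+2y+3$. This proves the claim.

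If the arguments of an instruction are at most $V$, with $V\ge4$, its result is at most $2^{2^V}$. All results are therefore at most $\operatorname{tow}(2\ell+2)$. The total time is at most $\ell\,(4\operatorname{tow}(2\ell+2)+3)\le\operatorname{tow}(3\ell)$. ∎

## D Proof of Lemma 8

**The challenger.** Let $r(k)$ be its responsibility for $\mathbf x^+$, let $\omega=r/(1-r)$, and let $P(k)$ be the product of the gate parameters. At time $k+1$, the challenger has weight $gr(k)/M$, the decoy has weight $g(2-r(k))/M$, and each decoy leaf equals $(1-r(k))/(2-r(k))$. Hence

$$\omega(k+1)=\omega(k)\,(2+\omega(k))^7\,P(k+1),\qquad r(0)=e^{O(1)}P(0). \tag{12}$$

In particular $r(k+1)\ge r(k)P(k+1)$. If $r(k)\le1/2$, then also $r(k+1)\le O(1)\,r(k)P(k+1)$.

**The gates.** Let $\gamma=O(m)$ be the sum of the master amplitudes, so $\gamma\ge8/3$. Put $\Gamma(k)=\gamma D^k$ and $G(k)=\Gamma(k)/(D-2)$. Then

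$$G(k+1)=2G(k)+\Gamma(k),\qquad gG=G+D\Gamma,\qquad gG-(D-1)\Gamma=(D-1)G. \tag{13}$$

Fix a gate with parameter $p$. Let $b(k)$ and $h(k)$ be the responsibilities of its first and second components, with $b(-1)=h(-1)=1$. Let $c$ be the amplitude of the clock of degree $\sigma$. By (1), (3) and (5),

$$
\begin{aligned}
b(k)&=b(k-1)\,(1-p(k))\,e^{-(D-1)\Gamma(k)-\Theta(k)+O(m)},\\
h(k)&=h(k-1)\,p(k)\,e^{-D\Gamma(k)-c\sigma^{k+1}-\Theta(k)+O(m)},\\
\frac{p(k+1)}{1-p(k+1)}&=\frac{h(k)+gr(k)}{b(k)} .
\end{aligned} \tag{14}
$$

Call time $k$ *quiet* if $gr(k)\le h(k)$ for every gate. Put $\eta=\log(b/h)$ and $z=\log((1-p)/p)$. Then

$$\eta(k)=\eta(k-1)+z(k)+\Gamma(k)+c\sigma^{k+1}+O(m).$$

Moreover $z(k+1)\le\eta(k)$ always, and $z(k+1)\ge\eta(k)-\log2$ if time $k$ is quiet.

Recall that $\sigma=m^2$ and $c\in[1/3,2]$. Induction using (13) gives $\eta(k)\le G(k+1)+3\sigma^{k+1}$ always. It gives $\eta(k)\ge G(k+1)+\sigma^{k+1}/4$ if all times before $k$ are quiet. Consequently

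$$-\log p(k)\le G(k)+4\sigma^k\qquad\text{always}, \tag{15}$$

$$-\log p(k)\ge G(k)+\sigma^k/5\qquad\text{if all times before }k\text{ are quiet}. \tag{16}$$

At $k=0$ both hold because $p(0)\in[1/3,2/3]$ and $G(0)\le1/5$.

**Part 1.** We show by induction that all times up to $k$ are quiet. Suppose that the times before $j\le k$ are quiet. By (12) and (16),

$$-\log r(j)\ge\sum_{t\le j}\big(gG(t)+g\sigma^t/5-O(1)\big).$$

By (13)–(15) and the assumption on $\Theta$,

$$-\log h(j)\le\sum_{t\le j}\big(gG(t)+(4+3\sigma+D)\sigma^t\big).$$

The leading terms cancel, and $\log(h(j)/r(j))\ge g/6\ge\log g$. So time $j$ is quiet.

In particular $r(k)\le1/g\le10^{-3}$. At time $k+1$, the probabilities of $\mathbf x^+$ and $\mathbf x^-$ are at most

$$\frac gM\big(r(k)+2^{-7}\big)\qquad\text{and}\qquad\frac gM\big(2-r(k)\big)^{-7}.$$

Both are below $g/(100M)$, while the pair has empirical mass $a=2g/M\ge2/5$. The log-sum inequality gives

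$$\operatorname{gap}(k+1)\ge a\log100+(1-a)\log(1-a)\ge a(\log100-1)>1 .$$

**Part 2.** Let $v(k)$ be the maximum of $\log(b(k)/r(k))$ over the gates. By (12), (14) and (15),

$$-\log r(k)\le g\sum_{t\le k}G(t)+5g\sigma^k,$$

$$-\log b(k)\ge(D-1)\sum_{t\le k}\Gamma(t)+\Theta(k)-O(m(k+1)).$$

By (13), it follows that $v(k)\le G(k+1)+6g\sigma^k-\Theta(k)$. Thus $\delta(k)=v(k)-G(k+1)$ is at most $-g$ at the time given in the hypothesis.

Every gate has $p(k+1)\ge1/(1+e^{v(k)})$. Using (12) and (14) again,

$$v(k+1)\le v(k)+g\,v(k)_++g-(D-1)\Gamma(k+1). \tag{17}$$

While $v(k)\ge0$, (13) turns this into

$$\delta(k+1)+1\le(1+g)\big(\delta(k)+1\big).$$

Since $1+g>D$, the negative quantity $\delta(k)$ eventually exceeds $G(k+1)$ in absolute value. So $v$ becomes negative. From then on, (17) decreases $v$ by at least 1 per step, because $(D-1)\Gamma(k+1)\ge\gamma g$.

Hence every gate tends to 1 and $P(k)\to1$. By (12), $r(k)\to1$. The challenger then fits $\mathbf x^+$ in the limit, and the decoy fits $\mathbf x^-$. By Lemma 5, the point masses fit the covered examples and each clock fits its uncovered example. The model converges to the empirical distribution. ∎

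## E Proof of Theorem 4

Given a Turing machine $\mathsf M$, take an arithmetic program that computes $H(\langle\mathsf M\rangle,t)$ from an input $t$. We change the construction in three ways, so that the initialization supplies $t$.

**The timer.** Add a second clock of degree $d_0+1$, and replace $\kappa'$ in (6) by $|\kappa'-\kappa''|$. Reading two leaves of each of these clocks puts the input in the form (2). Appendix B applies with $\varepsilon=|c'-c''|$, the difference of their amplitudes.

**The impulses.** Use one cascade. Its unit $e$ accumulates $(\kappa-3|u|)_+$, and a new variable $f$ accumulates $(2\kappa-5|u|)_+$. There is at most one time $T\ge2$ with $|\theta(T)|<2/5$. Up to the errors in (7), the two inputs are impulses at that time, of sizes

$$U=c_Nd_N^T\big(1-3|\theta(T)|\big)_+\qquad\text{and}\qquad c_Nd_N^T\big(2-5|\theta(T)|\big).$$

If there is no such time, both are zero. If $U>0$, the exact trajectory is $U$ times the trajectory with $e=1$ and

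$$f=\lambda=\frac{2-5|\theta(T)|}{1-3|\theta(T)|}\ge2 .$$

**Rounding.** The first instruction rounds $f$. With $s=s_1$:

- its result $x_1$ accumulates $\min(s,\,e,\,4f-4s+3e)_+$;
- a variable $\chi$ accumulates $(e-4|f-s|)_+$;
- the next counter accumulates $\min(e,\,s-x_1-e)_+$.

The remaining instructions compute $x_\ell=H(\langle\mathsf M\rangle,x_1)$ as in Appendix C. The output $o$ accumulates $\min(\chi,x_\ell)_+$.

Consider the exact trajectory. If $U=0$, or if $\lambda$ is at distance at least $1/4$ from every integer, then $\chi$ and $o$ vanish identically. Otherwise $|\lambda-t|<1/4$ for an integer $t$. Then $x_1=\min((s-1)_+,t)$, the next counter equals $(s-t-2)_+$, and the program runs correctly on input $t$. The error estimate behind (9) is unchanged.

If $\mathsf M$ does not halt, the exact output is always zero. By Lemma 8(1), the gap stays at least 1 from every balanced initialization.

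Suppose that $\mathsf M$ halts within $t\ge2$ steps. Choose an open interval $I$, with closure in $(-1/3,1/3)$, such that $\theta(T)\in I$ implies $|\lambda-t|\le1/8$. Whenever $\theta(T)\in I$, the exact output reaches $U/2$ after a number of further steps that is independent of $T$. Here $U$ is at least a fixed positive multiple of $d_N^T\ge\sigma^{3T}$. For all sufficiently large $T$, Lemma 8(2) therefore gives $\operatorname{gap}(k)\to0$.

It remains to show that $\theta(T)\in I$ occurs for large $T$. By (3) at $k=0$, the difference $c'-c''$ takes both signs on the balanced polytope: set the leaves of one clock to $1/3$ and those of the other to $2/3$. By continuity it vanishes somewhere. At such an initialization, $\theta(T)\ge5$ for all $T\ge2$. At an initialization where it does not vanish, $\theta(T)\to-\infty$.

For each large $T$, the continuous function $\theta(T)$ therefore takes a value in $I$. It does so on a nonempty relatively open subset of the polytope, which has positive volume. Thus CCCP converges to the maximum likelihood with positive probability if and only if $\mathsf M$ halts. ∎
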